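\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{\mathsf{Tr}}}
\newcommand{\diag}{\operatorname{\mathsf{diag}}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bL}{\boldsymbol{\Lambda}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}

\begin{document}
\title{An Elementary Derivation of the Inverse Moments of One-sided Correlated Gram Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\bH$ be an $n\times m$ standard complex Gaussian matrix with $m<n$, and let $\bL$ be positive definite with distinct eigenvalues. Elkhalil, Kammoun, Al-Naffouri and Alouini found a closed form for the inverse moments of $\bH^*\bL\bH$ of orders $1\le r\le\min(m,n-m)$. We give a short, self-contained proof that uses no eigenvalue density and no Mellin transform. A Gaussian integral and Cramer's rule show how the mean trace of the resolvent changes when one column is added to $\bH$. Summing these changes expresses the inverse moments as integrals of rational functions, and partial fractions give the closed form. The proof covers all integer orders $1\le r\le n-m$, and the integral expression also holds when $\bL$ has repeated eigenvalues.
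\end{abstract}

\section{Introduction and basic assumptions}

The error of a linear estimator is often the trace of the inverse of a Gram matrix. When the channel or the data are random, the average error is an inverse moment of a random matrix, and in small dimensions one needs its exact value. A basic model is $\bS=\bH^*\bL\bH$, where $\bH$ is an $n\times m$ standard complex Gaussian matrix, $m<n$, and the positive definite matrix $\bL$ describes correlation on one side.

For distinct eigenvalues of $\bL$ and orders $1\le r\le\min(m,n-m)$, Elkhalil, Kammoun, Al-Naffouri and Alouini \cite[Theorem~1]{ekaa} computed $\frac1m\E\Tr\bS^{-r}$ in closed form. They start from the Mellin transform of the eigenvalue density, taken from \cite{alfano}, prove finiteness with a result on the smallest Wishart eigenvalue \cite{edelman}, and then cancel the poles of the Gamma functions in the transform. The case $r=1$ had been obtained by Marzetta, Tucci and Simon \cite[Proposition~1]{mts} from averages of Schur polynomials. Two other works are close to ours. Gao, Smith and Clark \cite{gsc} found the distribution of the output signal-to-interference-plus-noise ratio of the optimum combiner, in the line of Khatri's theory of Gaussian quadratic forms \cite{khatri}. The resolvent formula \eqref{eq:resolvent} below is the integral of their tail probability, so that formula is not new. Recher, Kieburg, Guhr and Zirnbauer \cite[Sec.~4.1]{rkgz} reached a related integral, for ratios of characteristic polynomials, by superbosonization.

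In this paper we prove the theorem of \cite{ekaa} without using any of these results. The key step, Lemma~\ref{lem:step}, says that adding a column to $\bH$ increases the mean trace of the resolvent by the product of a mean determinant and a mean inverse determinant. Products of this kind are familiar from biorthogonal ensembles \cite{df}, where they are reached through the joint eigenvalue density. Our contribution is a proof of this step in a few lines from Cramer's rule, which we have not seen elsewhere, and the resulting route to the theorem. The other tools are a Gaussian integral, the Cauchy--Binet formula, partial fractions and block matrix inversion. No singular terms arise, and finiteness of the moments comes out of the computation. The restriction $r\le m$ is not needed.

Section~II derives the inverse moments. Section~III applies the integral expressions to the estimation problems of \cite{ekaa}, and Section~IV concludes. Two calculations are carried out in the appendices.

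\emph{Notations:} Bold letters denote matrices and vectors. We write $\bA^t$, $\bA^*$, $\Tr\bA$ and $[\bA]_{i,j}$ for the transpose, conjugate transpose, trace and entries of $\bA$, and $\bI_k$ for the identity of size $k$. The matrix $\bA^{(i)}$ is $\bA$ with row $i$ and column $i$ deleted. An empty determinant equals $1$.

\section{Exact closed-form expression for the moments}

Throughout, $1\le m<n$ and $q=n-m$. The $n\times m$ matrix $\bH$ has independent $\mathcal{CN}(0,1)$ entries, and $\bL$ is a deterministic positive definite matrix with eigenvalues $\theta_1,\dots,\theta_n$. The matrix $\bS=\bH^*\bL\bH$ is almost surely invertible, and for integers $r\ge1$ we set
\[
\mu_{\bL}(-r)=\frac1m\,\E\Tr\bS^{-r}.
\]
The law of $\bH$ is unchanged by multiplication by a unitary matrix on either side. We may therefore take $\bL=\diag(\theta_1,\dots,\theta_n)$. The eigenvalues will enter through the polynomial $P$ and its truncations $P_d$:
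\[
P(t)=\prod_{l=1}^n(1+\theta_lt)=\sum_{l=0}^ne_lt^l,
\qquad
P_d(t)=\sum_{l=0}^de_lt^l .
\]

\subsection{Adding One Column}

Fix $z>0$. For $1\le k\le m$, let $\bH_k$ consist of the first $k$ columns of $\bH$, and put
\[
\bA_k=z\bI_k+\bH_k^*\bL\bH_k,\qquad T_k=\E\Tr\bA_k^{-1},
\]
with $\det\bA_0=1$ and $T_0=0$. All the matrices $\bA_k$, $k\ge1$, have the same upper left entry
\[
\alpha=z+\sum_{l=1}^n\theta_l\,\bigl|[\bH]_{l,1}\bigr|^2 .
\]
The first lemma is a standard device for inverse determinants; see for example \cite[Sec.~3.3]{ack}.

\begin{lemma}\label{lem:gauss}
Let $1\le k\le m$, and let $g(\bA_k)\ge0$ be a measurable function of the eigenvalues of $\bA_k$. Then
\begin{align}
\E\,\frac{g(\bA_k)}{\det\bA_k}
&=\int_0^\infty\frac{t^{k-1}}{(k-1)!}\,\E\bigl[g(\bA_k)e^{-t\alpha}\bigr]\,dt,\label{eq:g1}\\
\E\,\frac{g(\bA_k)\Tr\bA_k^{-1}}{\det\bA_k}
&=\int_0^\infty\frac{t^{k}}{(k-1)!}\,\E\bigl[g(\bA_k)e^{-t\alpha}\bigr]\,dt.\label{eq:g2}
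\end{align}
\end{lemma}

\begin{proof}
Diagonalizing $\bA_k$ gives
\[
\frac1{\det\bA_k}=\frac1{\pi^k}\int_{\mathbb C^k}e^{-\bv^*\bA_k\bv}\,d\bv,
\qquad
\frac{\Tr\bA_k^{-1}}{\det\bA_k}=\frac1{\pi^k}\int_{\mathbb C^k}\|\bv\|^2e^{-\bv^*\bA_k\bv}\,d\bv .
\]
Multiply by $g(\bA_k)$ and take expectations under the integrals, by Tonelli's theorem. Unitary conjugation preserves both $g$ and the law of $\bA_k$, so we may rotate $\bv$ onto the first axis. Thus $\E[g(\bA_k)e^{-\bv^*\bA_k\bv}]=\E[g(\bA_k)e^{-t\alpha}]$ with $t=\|\bv\|^2$. The ball $\|\bv\|^2\le t$ has volume $\pi^kt^k/k!$, so $d\bv/\pi^k$ becomes $t^{k-1}dt/(k-1)!$.
\end{proof}

The two identities differ only by a factor $t$ in the integrand. We use the first in size $k$ and the second in size $k-1$.

\begin{lemma}\label{lem:step}
For $1\le k\le m$,
\begin{equation}\label{eq:step}
T_k=T_{k-1}+\E[\det\bA_{k-1}]\int_0^\infty\frac{t^{k-1}}{(k-1)!}\,\E[e^{-t\alpha}]\,dt .
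\end{equation}
\end{lemma}

\begin{proof}
Take $g(\bA_k)=\det\bA_k\cdot\Tr\bA_k^{-1}$ in \eqref{eq:g1}, so that the left side is $T_k$. By Cramer's rule, $g(\bA_k)=\sum_{i=1}^k\det\bA_k^{(i)}$. The columns of $\bH$ are independent and identically distributed. Hence $\bA_k^{(1)}$ is independent of $\alpha$ and has the law of $\bA_{k-1}$, while for $i\ge2$ the pair $(\alpha,\bA_k^{(i)})$ has the law of $(\alpha,\bA_{k-1})$. It follows that
\[
\E\bigl[g(\bA_k)e^{-t\alpha}\bigr]
=\E[\det\bA_{k-1}]\,\E[e^{-t\alpha}]+(k-1)\,\E\bigl[e^{-t\alpha}\det\bA_{k-1}\bigr].
\]
Insert this in \eqref{eq:g1}. The first term gives the product in \eqref{eq:step}. The second vanishes for $k=1$, and for $k\ge2$ it gives
\[
\int_0^\infty\frac{t^{k-1}}{(k-2)!}\,\E\bigl[e^{-t\alpha}\det\bA_{k-1}\bigr]\,dt .
\]
This equals $T_{k-1}$, by \eqref{eq:g2} in size $k-1$ with $g=\det$.
\end{proof}

By \eqref{eq:g1} with $g=1$, the integral in \eqref{eq:step} is $\E[1/\det\bA_k]$, which is the form of the step described in the introduction.

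\subsection{The Moments as Integrals of Rational Functions}

Both expectations in \eqref{eq:step} are elementary. Summing over $k$ and differentiating in $z$ gives the next result, in which the $\theta_l$ need not be distinct.

\begin{proposition}\label{prop:int}
Let $\varphi_j(x)=x^{j-1}e^{-x}/(j-1)!$. For $z>0$,
\begin{equation}\label{eq:resolvent}
\E\Tr(z\bI_m+\bS)^{-1}=\sum_{j=1}^m\int_0^\infty\varphi_j(zt)\,\frac{P_{m-j}(t)}{P(t)}\,dt .
\end{equation}
For $1\le r\le q$, the moment $\mu_{\bL}(-r)$ is finite and
\begin{equation}\label{eq:integral}
\mu_{\bL}(-r)=\frac1m\sum_{j=1}^{\min(r,m)}\frac{(-1)^{j-1}}{(r-j)!\,(j-1)!}
\int_0^\infty t^{r-1}\frac{P_{m-j}(t)}{P(t)}\,dt .
\end{equation}
\end{proposition}

\begin{proof}
See Appendix A.
\end{proof}

\subsection{The Closed Form}

In this subsection the $\theta_l$ are distinct and $1\le r\le q$. We use the notation of \cite{ekaa}. Let $\bPsi$ be the $q\times q$ Vandermonde matrix $[\bPsi]_{l,k}=\theta_l^{k-1}$, and for $1\le i,j\le m$ let
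\begin{align*}
\mathbf a_j&=\bigl[\theta_1^{q-r+j-1},\dots,\theta_q^{q-r+j-1}\bigr]^t,
&\mathbf b_i&=\bigl[1,\theta_{q+i},\dots,\theta_{q+i}^{q-1}\bigr]^t,\\
\mathbf D_i&=\diag\Bigl(\log\frac{\theta_{q+i}}{\theta_1},\dots,\log\frac{\theta_{q+i}}{\theta_q}\Bigr),
&L&=\frac{\det\bPsi}{m\prod_{1\le k<l\le n}(\theta_l-\theta_k)\prod_{l=1}^{m-1}l!}.
\end{align*}
Finally, $\mathcal D(i,j)$ is the $(i,j)$ cofactor of the $m\times m$ matrix $\mathcal C$ with entries
\[
[\mathcal C]_{i,k}=(k-1)!\,\Bigl(\theta_{q+i}^{q+k-1}-\mathbf b_i^t\bPsi^{-1}\bigl[\theta_1^{q+k-1},\dots,\theta_q^{q+k-1}\bigr]^t\Bigr).
\]

\begin{proposition}\label{prop:eval}
For distinct $\theta_l$, $1\le r\le q$ and $1\le j\le\min(r,m)$,
\[
\frac{1}{m\,(j-1)!}\int_0^\infty t^{r-1}\frac{P_{m-j}(t)}{P(t)}\,dt
=(-1)^{r-1}L\sum_{i=1}^m\mathcal D(i,j)\,\mathbf b_i^t\bPsi^{-1}\mathbf D_i\mathbf a_j .
\]
\end{proposition}

\begin{proof}
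See Appendix B.
\end{proof}

Substituting Proposition~\ref{prop:eval} into \eqref{eq:integral} proves the main result.

\begin{theorem}\label{thm:main}
If the eigenvalues of $\bL$ are distinct, then for every integer $1\le r\le n-m$,
\[
\mu_{\bL}(-r)=L\sum_{j=1}^{\min(r,m)}\sum_{i=1}^m\mathcal D(i,j)\,\frac{(-1)^{r-j}}{(r-j)!}\,
\mathbf b_i^t\bPsi^{-1}\mathbf D_i\mathbf a_j .
\]
\end{theorem}

\begin{remark}
For $r\le\min(m,n-m)$ this is exactly \cite[Theorem~1]{ekaa}. The range $r\le n-m$ cannot be enlarged, since $\E\Tr\bS^{-r}$ is infinite for $r\ge n-m+1$ \cite[Theorem~2.3.5]{kumari}.
\end{remark}

\section{Applications of the inverse moments}

The applications in \cite{ekaa} use the first two inverse moments and the resolvent. For $r=1$ and $r=2$, formula \eqref{eq:integral} reduces to one integral of a positive function:
\begin{equation}\label{eq:first}
\E\Tr\bS^{-1}=\int_0^\infty\frac{P_{m-1}(t)}{P(t)}\,dt,
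\qquad
\E\Tr\bS^{-2}=e_{m-1}\int_0^\infty\frac{t^m}{P(t)}\,dt ,
\end{equation}
where the second identity requires $q\ge2$. As a check, take $\bL=\bI_n$. These are then Beta integrals, and they return the classical Wishart values $m/q$ and $mn/(q^3-q)$.

\subsection{Linear Estimation}

Let $\mathbf y=\bH\mathbf x+\mathbf w$, where $\bH$ is known to the receiver and the noise $\mathbf w$ is centered, independent of $(\bH,\mathbf x)$, and has covariance $\bL^{-1}$. Given $\bH$, the best linear unbiased estimator of $\mathbf x$ has error covariance $\bS^{-1}$. Its average squared error is therefore the first integral in \eqref{eq:first}. If $\mathbf x$ is centered, independent of $\bH$, and has covariance $\sigma^2\bI_m$, the linear minimum mean square error estimator has error covariance $(\sigma^{-2}\bI_m+\bS)^{-1}$. Its average squared error is given exactly by \eqref{eq:resolvent} with $z=\sigma^{-2}$, for every $\sigma>0$.

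\subsection{Sample Correlation Matrix}

Let $\hat{\mathbf R}=\sum_{l=1}^n\theta_l\mathbf u_l\mathbf u_l^*$, where the $\mathbf u_l\in\mathbb C^m$ are independent $\mathcal{CN}(\mathbf 0,\mathbf R)$ vectors, $\mathbf R$ is positive definite and the weights $\theta_l$ are positive. Then $\mathbf R^{-1/2}\hat{\mathbf R}\mathbf R^{-1/2}$ has the law of $\bS$. For $n\ge m+2$, \eqref{eq:first} gives the Frobenius loss studied in \cite{ekaa} as
\[
\E\bigl\|\mathbf R^{1/2}\hat{\mathbf R}^{-1}\mathbf R^{1/2}-\bI_m\bigr\|_F^2
=m+\int_0^\infty\frac{e_{m-1}t^m-2P_{m-1}(t)}{P(t)}\,dt .
\]
Equal weights are allowed, so this covers rectangular as well as exponential windows.

\section{Conclusion}

We derived the inverse moments of orders $1\le r\le n-m$ of a one-sided correlated complex Gaussian Gram matrix by adding one column at a time. The argument gives an integral formula for every positive definite $\bL$. For distinct eigenvalues, evaluating the integrals recovers the closed form of \cite{ekaa} and extends it to the orders $m<r\le n-m$.

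\section*{Appendix A\\ Proof of Proposition \ref{prop:int}}

The variables $|[\bH]_{l,1}|^2$ are independent exponentials of mean one, so $\E[e^{-t\alpha}]=e^{-zt}/P(t)$.

An $l\times l$ minor of $\bH$ has mean squared modulus $l!$, because the $l!$ products in its Leibniz expansion are orthonormal. By the Cauchy--Binet formula, each $l\times l$ principal minor of $\bS$ therefore has mean $l!\,e_l$. Expanding $\det\bA_k$ in powers of $z$ gives
\[
\E[\det\bA_k]=\sum_{l=0}^k\binom kl z^{k-l}\,l!\,e_l=k!\sum_{l=0}^k\frac{z^{k-l}}{(k-l)!}\,e_l .
\]
Summing the $m$ steps \eqref{eq:step}, we obtain
\[
T_m=\sum_{k=0}^{m-1}\sum_{l=0}^k\int_0^\infty\frac{(zt)^{k-l}e^{-zt}}{(k-l)!}\,\frac{e_lt^l}{P(t)}\,dt .
\]
Collecting the terms with $k-l=j-1$, for which $0\le l\le m-j$, gives \eqref{eq:resolvent}.

Now let $1\le r\le q$ and differentiate \eqref{eq:resolvent} $r-1$ times in $z$:
\[
\E\Tr(z\bI_m+\bS)^{-r}
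=(-1)^{r-1}\sum_{j=1}^m\int_0^\infty\frac{\varphi_j^{(r-1)}(zt)}{(r-1)!}\;t^{r-1}\frac{P_{m-j}(t)}{P(t)}\,dt .
\]
On the left, this is justified by the bound $\Tr(z\bI_m+\bS)^{-k}\le mz^{-k}$. On the right, every derivative of $\varphi_j$ is bounded on $[0,\infty)$, and for $0\le k\le r-1$ the function $t^kP_{m-j}(t)/P(t)$ is integrable, being $O(t^{-2})$ at infinity.

Let $z\downarrow0$, using monotone convergence on the left and dominated convergence on the right. The number $\varphi_j^{(r-1)}(0)/(r-1)!$ is the coefficient of $x^{r-1}$ in $\varphi_j(x)$. It equals $(-1)^{r-j}/((r-j)!\,(j-1)!)$ for $j\le r$, and $0$ for $j>r$. This proves \eqref{eq:integral}, whose right side is finite. \hfill$\square$

\section*{Appendix B\\ Proof of Proposition \ref{prop:eval}}

Put $d=m-j$ and $\kappa=q-r+j-1$, so that $0\le\kappa\le q-1$. Let $\bV$ be the $n\times n$ Vandermonde matrix $[\bV]_{l,k}=\theta_l^{k-1}$, and let
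\[
\mathbf f=\bigl[\theta_1^\kappa\log\theta_1,\dots,\theta_n^\kappa\log\theta_n\bigr]^t .
\]
We express both sides of the proposition through the single number $[\bV^{-1}\mathbf f]_{q+j}$.

\emph{The integral.} Write $\prod_{k\ne l}(1+\theta_kt)=\sum_{s}e_s^{(l)}t^s$ and $\omega_l=\prod_{k\ne l}(\theta_l-\theta_k)$. Column $l$ of $\bV^{-1}$ lists the coefficients of the Lagrange polynomial $\prod_{k\ne l}(x-\theta_k)/\omega_l$. Since $q+j=n-d$,
\[
[\bV^{-1}]_{q+j,l}=(-1)^d\,e_d^{(l)}/\omega_l .
\]
The poles of the integrand are simple and it is $O(t^{-2})$ at infinity. Hence
\[
t^{r-1}\frac{P_d(t)}{P(t)}=\sum_{l=1}^n\frac{c_l\,\theta_l}{1+\theta_lt}
\quad\text{with}\quad\sum_{l=1}^nc_l=0 .
\]
To find $c_l$, multiply by $1+\theta_lt$ and set $t=-1/\theta_l$. Because $e_s=e_s^{(l)}+\theta_le_{s-1}^{(l)}$, the sum $P_d(t)$ telescopes at this point to $e_d^{(l)}t^d$. Also $\prod_{k\ne l}(1+\theta_kt)=\omega_l/\theta_l^{n-1}$ there. Thus
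\[
c_l=\Bigl(-\frac1{\theta_l}\Bigr)^{r-1+d}\,\frac{e_d^{(l)}\,\theta_l^{n-2}}{\omega_l}
=(-1)^{r-1}[\bV^{-1}]_{q+j,l}\,\theta_l^\kappa .
\]
As $\sum_lc_l=0$, the integral over $[0,M]$ equals $\sum_lc_l\log(\theta_l+1/M)$. Letting $M\to\infty$,
\begin{equation}\label{eq:B1}
\int_0^\infty t^{r-1}\frac{P_{m-j}(t)}{P(t)}\,dt=(-1)^{r-1}[\bV^{-1}\mathbf f]_{q+j}.
\end{equation}

\emph{The cofactor sum.} Partition $\bV$ and form the Schur complement of $\bPsi$:
\[
\bV=\begin{bmatrix}\bPsi&\mathbf X\\ \mathbf B&\mathbf Y\end{bmatrix},
\qquad
\mathbf Z=\mathbf Y-\mathbf B\bPsi^{-1}\mathbf X .
\]
The rows of $\mathbf B$ are the $\mathbf b_i^t$, so by definition $\mathcal C=\mathbf Z\diag(0!,\dots,(m-1)!)$. From $\det\bV=\det\bPsi\det\mathbf Z$ we get $\det\mathcal C=1/(mL)$, and Cramer's rule gives
\[
L\,\mathcal D(i,j)=\frac{[\mathcal C^{-1}]_{j,i}}{m}=\frac{[\mathbf Z^{-1}]_{j,i}}{m\,(j-1)!}.
\]
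Next, $\mathbf a_j$ is column $\kappa+1$ of $\bPsi$, so $\mathbf b_i^t\bPsi^{-1}\mathbf a_j=\theta_{q+i}^\kappa$. If $\mathbf f'$ denotes the first $q$ entries of $\mathbf f$, then $\mathbf D_i\mathbf a_j=(\log\theta_{q+i})\,\mathbf a_j-\mathbf f'$, and therefore
\[
\mathbf b_i^t\bPsi^{-1}\mathbf D_i\mathbf a_j=[\mathbf f]_{q+i}-\mathbf b_i^t\bPsi^{-1}\mathbf f' .
\]
The last $m$ rows of $\bV^{-1}$ are $\mathbf Z^{-1}\bigl[-\mathbf B\bPsi^{-1},\ \bI_m\bigr]$. The two preceding displays thus give
\begin{equation}\label{eq:B2}
L\sum_{i=1}^m\mathcal D(i,j)\,\mathbf b_i^t\bPsi^{-1}\mathbf D_i\mathbf a_j=\frac{[\bV^{-1}\mathbf f]_{q+j}}{m\,(j-1)!}.
\end{equation}
Comparing \eqref{eq:B1} with \eqref{eq:B2} completes the proof. \hfill$\square$

\end{document}
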